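# How Many Regression Fixed Point Clusters Can There Be? A Sharp Threshold for Gaussian Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Fixed Point Clusters (FPCs) may overlap, so their sizes do not directly limit their number. This paper counts linear regression FPCs with tuning constant $c$ that have mass at least $\alpha$ and pairwise similarity below $s$. For Gaussian regressors and an arbitrary response there is a threshold $\tau(c,\alpha)$, given by a one-dimensional moment problem. If $s>\tau$, there can be exponentially many such FPCs in the dimension $p$. If $s<\tau$, their number is bounded independently of $p$. With high probability the bound also holds for all response vectors at once, provided that the sample size is a large enough multiple of $p$.

For the settings $\alpha=1/5$, $s=0.85$ of Hennig (2002), the exponential case includes $3\le c\le5$, and the bounded case includes $c\ge6.635$. The large-sample value $c=3$ of his tuning rule is the only one at which the threshold tends to zero with $\alpha$. For regressors from mixtures of boundedly many Gaussians and $c>3$, the population threshold for unrestricted $\alpha$ is exactly $1-3/c$.

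**Keywords:** Clusterwise linear regression; Overlapping clusters; Tuning constant; Curse of dimensionality; Moment problem.

## 1. Introduction

A partition has at most five clusters that each contain a fifth of the data. Fixed Point Cluster analysis has no such built-in limit. An FPC is a set of points that coincides with the strip of half-width $\sqrt c\,\sigma$ around its own least squares (LS) hyperplane, where $\sigma^2$ is its own error variance. Each FPC is defined without reference to the others, like the local minima of redescending M-estimators used by Morgenthaler (1990).

The procedure of Hennig (2002) aims at FPCs with at least $n/5$ of the $n$ points, and merges those with similarity at least $0.85$. It chooses $c$ by a formula fitted to simulations from a homogeneous population, since no theory relating $c$ to $n$ and the dimension $p$ was available. Its number of runs is exponential in $p$. Before trying to reduce this cost, one should know how long a complete answer can be. Can all large FPCs be represented by a short list, and which $c$ ensures this?

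Earlier results do not decide the question. Hennig (2003) treats consistency, and shows that a single Gaussian regression population has only one FPC when $c$ exceeds 3. Mei, Bai and Montanari (2018) and Montanari and Saeed (2026) study stationary points of robust losses under a single linear model, with the scale fixed.

Closest to the present problem is list-decodable regression (Karmalkar, Klivans and Kothari 2019, Raghavendra and Yau 2020). Diakonikolas et al. (2021b) show that $O(1/\alpha)$ slopes approximate every Gaussian regression component of proportion $\alpha$ to within $O(\sigma\alpha^{-1}\sqrt{\log(1/\alpha)})$. They also show that this accuracy is optimal up to logarithms for lists of length polynomial in $1/\alpha$. It resolves a strip of half-width $\sqrt c\,\sigma$ only if $c$ is roughly $\alpha^{-2}$ or larger. Furthermore, an FPC need not be a Gaussian component.

Here the boundary between short and exponentially long lists of dissimilar FPCs is determined for Gaussian regressors, with no assumption on the response. The extremal example is simple. Let $\mathbf x$ be standard Gaussian and let $y$ be independent of $\mathbf x$. For suitable distributions of $y$, a strip with nonzero slope is an FPC. All rotations of this slope then give FPCs, and exponentially many of them are nearly orthogonal. The main work is to show that no dependence between $\mathbf x$ and $y$ can make the number of FPCs unbounded at a smaller similarity than these examples do.

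Section 2 gives the definitions. Section 3 states the lower bound and the matching upper bound. Section 4 evaluates the threshold and applies it to the choice of $c$. Section 5 treats mixed regressors and clusters with an empty margin. The longer proofs are collected in the appendix.

## 2. Clusters and Their Similarity

Let $P$ be the distribution of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, $p\ge1$. Throughout, $c>1$, $\alpha,s\in(0,1)$, and Gaussian regressor distributions are nondegenerate. A *strip* is given by an affine function $g$ and a half-width $t>0$. Write

$$r=\frac{y-g(\mathbf x)}t,\qquad S=\{|r|\le1\},\qquad I=1[|r|\le1].$$

**Definition 2.1** (Hennig 2002) *A set $S=\{(y-g(\mathbf x))^2\le c\sigma^2\}$ with $P(S)>0$ is a theoretical FPC if $g$ and $\sigma^2$ are the affine LS-fit and its mean squared residual under $P(\cdot\mid S)$. FPCs of a dataset are defined by the empirical distribution, with the residual sum of squares divided by $|S|-p-1$.*

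For $\sigma>0$ and $t=\sqrt c\,\sigma$, the definition says

$$E[rI]=0,\qquad E[\mathbf x rI]=0,\qquad E[(r^2-1/c)I]=0.\tag1$$

For a dataset, the last zero becomes $-(p+1)/(cn)$. The definition is equivariant under affine transformations of $\mathbf x$. Hennig's similarity measure is

$$s_*(S,S')=\frac{2P(S\cap S')}{P(S)+P(S')}.$$

**Definition 2.2** *An $(\alpha,s)$-family is a collection of FPCs, each of mass at least $\alpha$, with $s_*<s$ for any two members.*

The representatives of size at least $\alpha n$ that remain after Single Linkage merging at index $s$ form such a family. Conversely, a maximal $(\alpha,s)$-family represents every FPC of mass at least $\alpha$ with similarity at least $s$.

The following bound of Haussler (1995) will be used twice. If events from a class of Vapnik–Chervonenkis (VC) dimension $D$ have pairwise symmetric differences of probability at least $\eta$, then their number is at most

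$$e(D+1)(2e/\eta)^D.\tag2$$

Intersections of a fixed number of halfspaces in $\mathbb R^d$ have VC dimension $O(d)$. Taking $\eta=\alpha(1-s)$ shows that an $(\alpha,s)$-family always has at most $e^{O(p)}$ members.

Without a condition on the regressors, no choice of $c$ improves this order when $\alpha\le1/2<s$. Let $\mathbf x$ be uniform on $p+1$ affinely independent points, and let $y$ be an independent random sign. Every assignment of signs to these points is an FPC with mass $1/2$ and $\sigma=0$. This is an identifiability failure of the kind studied by Hennig (2000).

## 3. The Number of Different Clusters

### 3.1 The Threshold

Let $Z$ be standard Gaussian, with density $\varphi$ and distribution function $\Phi$. For $u\in\mathbb R$ and $\rho>0$ put $R=u+\rho Z$ and $h=P(|R|\le1)$. Conditionally on $|R|\le1$, let $\mu$ and $v$ be the first two moments of $R$, and let $b$ be the sum of its densities at $-1$ and $1$. With $a_1=(1-u)/\rho$ and $a_2=(1+u)/\rho$, integration by parts gives

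$$\begin{gathered}
h=\Phi(a_1)-\Phi(-a_2),\qquad b=\frac{\varphi(a_1)+\varphi(a_2)}{\rho h},\qquad \mu=u-\rho\,\frac{\varphi(a_1)-\varphi(a_2)}h,\\
E\big[ZR\,1[|R|\le1]\big]=\rho h(1-b),\qquad v=u\mu+\rho^2(1-b).
\end{gathered}\tag3$$

The argument $\rho$ is usually suppressed. The functions $h,b,v$ are even in $u$.

Call $(\rho,\nu)$, with $\nu$ a probability measure on $\mathbb R$, a *$c$-profile* if

$$\int b\,d\nu=1,\qquad\int v\,d\nu=\frac1c.\tag4$$

Its *overlap* is $\omega=\int h\,d\nu$, and its *mass* is $m=(\int h^{-1}d\nu)^{-1}$. Define

$$\tau(c,\alpha)=\inf\{\omega:\ (\rho,\nu)\text{ is a $c$-profile with }m\ge\alpha\},\qquad\inf\emptyset=1.\tag5$$

For fixed $\rho$, this is a linear program in $\nu$.

To interpret it, let $U\in[-\infty,\infty]$ be independent of $Z$, with $Eh(U)>0$, where $h(\pm\infty)=0$. Put $R=U+\rho Z$ and $I^*=1[|R|\le1]$, and let $\nu$ be the distribution of $U$ given $I^*=1$. By (3), the conditions (4) are equivalent to

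$$E[ZRI^*]=0,\qquad E[(R^2-1/c)I^*]=0.\tag6$$

Further, $\omega=Eh(U)^2/Eh(U)$ and $m\ge Eh(U)$. Every profile with $m>0$ arises in this way, from a finite $U$ with distribution $mh^{-1}d\nu$ and $Eh(U)=m$.

### 3.2 Exponentially Many Clusters

**Theorem 3.1** *Let $s>\tau(c,\alpha)$. There is $\kappa>0$ such that the following holds for every $p$.*

*(a) Some distribution with standard Gaussian regressors has an $(\alpha,s)$-family of $\lfloor e^{\kappa p}\rfloor$ theoretical FPCs.*

*(b) For every $\alpha'<\alpha$ there is a distribution with standard Gaussian regressors whose i.i.d. samples have an $(\alpha',s)$-family of $\lfloor e^{\kappa p}\rfloor$ FPCs, with probability tending to one as $n\to\infty$. This holds for any sequence of tuning constants $c_n\to c$.*

By (2), the largest family has size $e^{\Theta(p)}$ in this case. The use of nearly orthogonal slopes in the proof is standard, compare Diakonikolas et al. (2021b).

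### 3.3 Optimality of the Example

**Theorem 3.2** *Let $s<\tau(c,\alpha)$. There are $K$ and $C$, depending only on $c,\alpha,s$, such that the following holds for every $p$.*

*(a) If $\mathbf x$ is Gaussian, then every $(\alpha,s)$-family of theoretical FPCs has at most $K$ members, whatever the distribution of $y$ given $\mathbf x$.*

*(b) Let $\mathbf x_1,\dots,\mathbf x_n$ be i.i.d. Gaussian with $n\ge Cp$. With probability at least $1-e^{-n/C}$, simultaneously for all $\mathbf y\in\mathbb R^n$, every $(\alpha,s)$-family of FPCs of the dataset has at most $K$ members.*

*If $s<\tau(c,\alpha)$ for all $c\ge c_0>1$, then the same $K$ and $C$ serve for all these $c$.*

The proof rests on the next lemma. It says that every large collection of strips contains a fixed proportion that behave approximately as in Section 3.1.

**Lemma 3.3** *Let $\mathbf x$ be standard Gaussian, let $y$ be arbitrary, and let $Z$ be standard Gaussian and independent of both. Let $0<\delta<1/2$. Among any $N$ strips there is a subfamily $\mathcal J$ of size at least $N/K_0(\delta)$, where*

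$$K_0(\delta)=\exp\{C_0\delta^{-2}\log^2(1/\delta)\}$$

*and $C_0$ is absolute, with the following property. For $j\in\mathcal J$ there are $\rho_j\ge0$ and a function $U_j\in[-\infty,\infty]$ of $(\mathbf x,y)$ such that, with*

$$R_j=U_j+\rho_jZ,\qquad I_j^*=1[|R_j|\le1],\qquad H_j=E[I_j^*\mid U_j],$$

*for all $j,k\in\mathcal J$ and all $f:[-1,1]\to[-1,1]$ with Lipschitz constant at most 2,*

$$|EI_k-EH_j|\le\delta,\qquad|E[I_kH_j]-EH_j^2|\le\delta,\tag7$$

$$|E[f(r_j)I_j]-E[f(R_j)I_j^*]|\le\delta,\qquad|E[ZR_jI_j^*]|\le\|E[\mathbf xr_jI_j]\|+\delta.\tag8$$

The reduction to a subspace of bounded dimension, outside of which a slope acts like independent noise, follows Diakonikolas et al. (2021a), who use it for halfspaces with binary labels. The entropy argument is of the type used by Raghavendra and Tan (2012). The additional difficulty here is that $y$ is unbounded and the strips have arbitrary widths and sharp boundaries, so no fixed rounding of $y$ works. It is handled by random sampling of hyperplanes, in the manner of Clarkson and Shor (1989).

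## 4. The Choice of the Tuning Constant

### 4.1 Values of the Threshold

**Proposition 4.1**

*(a) $\tau(c,\alpha)\ge1-3/c$.*

*(b) $\inf_\alpha\tau(c,\alpha)=0$ if and only if $c=3$.*

*(c) For fixed $\alpha$, $c\,(1-\tau(c,\alpha))\to1$ as $c\to\infty$.*

*(d) $\tau(c,\alpha)>0.85$ for all $c\ge6.635$ and all $\alpha$. On the other hand, $\tau(c,1/2)<0.85$ for $3\le c\le5$, and $\tau(3,0.21)<0.54$.*

Thus a constant $c$ independent of $\alpha$ suffices for a dimension-free bound. By (b), $c=3$ is the only value that allows exponentially many FPCs of non-vanishing mass at arbitrarily small similarity.

The upper bounds in (d) come from Table 1. In each row, $\nu$ has weight $1-w$ at $u_0$ and weight $w=(1-b(u_0))/(b(u_1)-b(u_0))$ at $u_1$. The entries are rounded evaluations of (3).

Table 1: Four two-point profiles

| $\rho$ | $u_0$ | $u_1$ | $w$ | $1/c$ | overlap | mass |
|---|---|---|---|---|---|---|
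| 0.28 | 0 | 1.28 | 0.1829 | 0.1996 | 0.8459 | 0.508 |
| 0.28 | 0.44 | 1.14 | 0.2070 | 0.3417 | 0.8388 | 0.675 |
| 1 | 0 | 2.5 | 0.2330 | 0.3306 | 0.5392 | 0.216 |
| 1 | 1 | 1.5 | 0.1863 | 0.3355 | 0.4447 | 0.431 |

### 4.2 The Recommended Settings

Formula (10) of Hennig (2002) is

$$c(n,p)=3+33\,\tilde n^{-1/3}+2900000\,\tilde n^{-3},\qquad\tilde n=2^{-(p-1)/2}n.$$

He mentions the option of bounding it below by a larger constant. This option changes the worst case from exponential to bounded. Call a list of arbitrary data subsets *complete* if every FPC with at least $n/5$ points has similarity at least $0.85$ to one of them.

**Corollary 4.2** *There are absolute constants $\kappa,K,C>0$ such that the following holds for every $p$.*

*(a) Let $c=c(n,p)$. For i.i.d. samples from some distribution with Gaussian regressors, every complete list has at least $\lfloor e^{\kappa p}\rfloor$ entries, with probability tending to one as $n\to\infty$.*

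*(b) Let $c=\max\{c(n,p),6.635\}$ and $n\ge Cp$, and let the regressors be i.i.d. Gaussian. With probability at least $1-e^{-n/C}$, every response vector admits a complete list of at most $K$ FPCs.*

*Proof.* For (a), apply Theorem 3.1(b) with $c=3$, $\alpha=0.21$, $\alpha'=0.2$ and $s=0.6$. The Jaccard distance $2(1-s_*)/(2-s_*)$ is a metric. Two sets with similarity at least $0.85$ to a common set are therefore at distance at most $12/23$, so their similarity is at least $11/17>0.6$. Hence no entry serves two members of the family. For (b), take a maximal $(0.2,0.85)$-family and use Theorem 3.2(b) with Proposition 4.1(d). ∎

Part (a) applies to every procedure that returns a complete list, regardless of how it searches or merges.

## 5. Mixed Regressors and Separated Clusters

In clusterwise regression, each subpopulation may have its own regressor distribution. For mixtures of Gaussian regressors the threshold has a closed form.

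**Theorem 5.1** *Let $c>3$.*

*(a) Let $s<1-3/c$, and let $\mathbf x$ follow a mixture of $k$ Gaussian distributions. Every $(\alpha,s)$-family of theoretical FPCs has at most $K_0(\delta)^k/\delta+1/\alpha$ members, where $\delta=\alpha(1-3/c-s)/15$.*

*(b) Let $s>1-3/c$. There are $\alpha,\kappa>0$ such that, for every $p$, some distribution with regressors from a mixture of two Gaussians has an $(\alpha,s)$-family of $\lfloor e^{\kappa p}\rfloor$ theoretical FPCs.*

For $s=0.85$ the critical value is $c=20$.

Theorem 3.1 cannot be strengthened to clusters surrounded by a gap of fixed relative width.

**Proposition 5.2** *Let $\mathbf x$ be Gaussian and $\lambda>0$. Consider an $(\alpha,s)$-family of theoretical FPCs whose members with $\sigma>0$ satisfy $P(1<|r|\le1+\lambda)=0$. Its size is bounded in terms of $\alpha,s,\lambda$ alone.*

## 6. Conclusion

For Gaussian regressors, the largest number of dissimilar large FPCs is exponential in $p$ if $s>\tau(c,\alpha)$, and bounded if $s<\tau(c,\alpha)$. The case of equality is not decided. A calibration of $c$ on homogeneous populations does not detect this transition. At the usual similarity cutoff, keeping $c$ at or above $6.635$, the $0.99$-quantile of $\chi_1^2$, avoids it.

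The results have some limits. The constants $K$ and $C$ are far too large for numerical use, and no fast algorithm for finding a short list is given. The sample version of the example lets $n$ grow for fixed $p$. It shows that the clusters exist, but not that a random search finds them, and Single Linkage may join them through other FPCs.

## Appendix

An inequality is needed first. A square contains its inscribed disc, so $(2\Phi(z)-1)^2\ge1-e^{-z^2/2}$. Equivalently, $\Phi(z)\Phi(-z)\le\sqrt{\pi/8}\,\varphi(z)$. Since $1-h=\Phi(-a_1)+\Phi(-a_2)$ and $h\le\Phi(a_i)$ for $i=1,2$, it follows that

$$1-h\le\sqrt{\pi/8}\;\rho\,b.\tag9$$

### Proof of Theorem 3.1

Part 1 constructs the theoretical FPCs. Part 2 clears a neighborhood of their boundaries so that they persist in samples.

**Part 1:** Take a $c$-profile with $m\ge\alpha$, and $\epsilon>0$ with $\omega+\epsilon<s$. By evenness, $\nu$ may be taken symmetric. Let $y=U$ have distribution $mh^{-1}d\nu$ and be independent of the standard Gaussian $\mathbf x$.

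There are $N=\lfloor e^{\epsilon^2p/4}\rfloor$ unit vectors $\mathbf d_j$ with $|\mathbf d_j'\mathbf d_k|\le\epsilon$ for $j\ne k$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the failure probability by $N(N-1)e^{-\epsilon^2p/2}<1$.

Consider the strips with $t=1$ and $r_j=y+\rho\mathbf d_j'\mathbf x$. Each has mass $m$. The first equation of (1) holds by symmetry. The second holds in direction $\mathbf d_j$ by (6), and in the orthogonal directions by independence. The third holds by (6).

For standard Gaussian $Z,Z'$ with correlation $q$, the Hermite expansion of a function $F$ gives $E[F(Z)F(Z')]\le(EF(Z))^2+|q|\operatorname{Var}F(Z)$. Conditioning on $U$ yields

$$P(S_j\cap S_k)\le Eh(U)^2+\epsilon m=(\omega+\epsilon)m.$$

This proves (a).

**Part 2:** From all scalar integrands in (1), for $j=1,\dots,N$, select a basis of their span in $L^2(P)$, and write it as a vector $\Psi$. Put $\tilde\Psi=\Psi/(1+\|\Psi\|)$. Then $E\Psi=0$, and $E[\Psi\tilde\Psi']$ is positive definite. Let

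$$B=\{\|\mathbf x\|\le1/\gamma,\ \ \big||r_j|-1\big|\ge\gamma\text{ for all }j\}.$$

As $\gamma\to0$, we have $P(B)\to1$, and so $\mathbf a=E[1_B\Psi\tilde\Psi']^{-1}E[1_B\Psi]\to0$. For small $\gamma$ the weight

$$w=1_B\,\frac{1-\mathbf a'\tilde\Psi}{1+\|\mathbf a\|}$$

lies in $[0,1]$. It satisfies $E[w\Psi]=0$ and $Ew\to1$.

Define $P'$ by drawing $(\mathbf x,y)$ from $P$ and, with probability $1-w(\mathbf x,y)$, replacing $y$ by $(\rho+1)\|\mathbf x\|+3$. The regressors remain Gaussian. Replaced points lie in none of the strips, so (1) holds under $P'$. Fix $\gamma$ so small that all masses exceed $\alpha'$ and all similarities remain below $s$.

Retained points lie in $B$, and replaced points have $r_j\ge\|\mathbf x\|+3$. Thus all strips with parameters close enough to those of $S_j$ contain exactly the same of these points. By the law of large numbers, the LS-estimator and the half-width $\sqrt{c_n}\,\hat\sigma$ computed from the sample points in $S_j$ converge to the parameters of $S_j$. So these points form an FPC with probability tending to one. The finitely many masses and similarities converge as well. ∎

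### Proof of Lemma 3.3

Part 1 replaces $y$ by one of boundedly many affine functions of $\mathbf x$. Part 2 finds the subspace, and Part 3 selects the subfamily. Put $\eta=\delta/6$, $q=\lceil1/\eta\rceil$ and $L=\lceil4/\eta^2\rceil$.

**Part 1:** The *levels* of strip $j$ are the functions $g_j+it_j/q$, $i=-q,\dots,q$. Draw indices $j_1,\dots,j_L$ independently and uniformly, and call their levels *reference levels*.

At a point $(\mathbf x,y)$, let $y_-$ be the largest reference level that is at most $y$, and let $y_+$ be the smallest that is at least $y$. Use $-\infty$ or $+\infty$ if there is none. Put $\hat y=(y_-+y_+)/2\in[-\infty,\infty]$. Let the label $\Lambda$ record which levels these are, with ties broken by index. It has at most $M=(L(2q+1)+1)^2$ values.

Call strip $j$ *resolved* at $(\mathbf x,y)$ if none of its levels lies in the open interval $(y_-,y_+)$. Then $y$ and $\hat y$ compare in the same way with each of its levels. With $\hat r_j=(\hat y-g_j(\mathbf x))/t_j$, this gives

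$$1[|\hat r_j|\le1]=I_j,\qquad|\hat r_j-r_j|\le\eta\ \text{ if }I_j=1.\tag{10}$$

Let $j_0$ be a further independent uniform index. If it is unresolved, then among the $L+1$ draws it alone has the level closest to $y$ from below, or it alone has the level closest from above. By exchangeability this has probability at most $2/(L+1)\le\eta^2/2$, for every $(\mathbf x,y)$.

By Fubini's theorem and Markov's inequality, the references can be fixed so that at least $N/2$ strips are each unresolved with $P$-probability at most $\eta^2$. Keep only these strips.

**Part 2:** For a subspace $V$, write $\mathbf x_V$ for the orthogonal projection of $\mathbf x$. Start with the span of the reference slopes. Whenever adjoining a unit vector $\mathbf d\perp V$ lowers the conditional entropy of $\Lambda$ given $\mathbf x_V$ by more than $\eta^2$, adjoin it. The entropy lies in $[0,\log M]$, so the process stops with

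$$\dim V\le L+\eta^{-2}\log M.$$

Put $T=(\mathbf x_V,\Lambda)$. Note that $\hat y$ is a function of $T$.

For a unit vector $\mathbf d\perp V$, the variable $\mathbf d'\mathbf x$ is independent of $\mathbf x_V$. Hence the Kullback–Leibler divergence of the law $Q_1$ of $(T,\mathbf d'\mathbf x)$ from the law $Q_2$ of $(T,Z)$ equals the entropy decrease for $\mathbf d$. It is therefore at most $\eta^2$. This divergence bounds $\int(\sqrt{dQ_1}-\sqrt{dQ_2})^2$, so the Cauchy–Schwarz inequality gives

$$|EF(T,\mathbf d'\mathbf x)-EF(T,Z)|\le\eta\Big(2\int F^2dQ_1+2\int F^2dQ_2\Big)^{1/2}\le2\eta\tag{11}$$

whenever $|F|\le1$ or $|F(\cdot,z)|\le|z|$.

Write $g_j(\mathbf x)=g_j(\mathbf x_V)-t_j\rho_j\mathbf d_j'\mathbf x$, with $\rho_j\ge0$ and, if $\rho_j>0$, a unit vector $\mathbf d_j\perp V$. Then

$$\hat r_j=U_j+\rho_j\mathbf d_j'\mathbf x,\qquad U_j=(\hat y-g_j(\mathbf x_V))/t_j,$$

and $U_j$ is a function of $T$.

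First replace $r_j$ by $\hat r_j$, using (10), and then replace $\mathbf d_j'\mathbf x$ by $Z$, using (11). This changes $E[f(r_j)I_j]$ by at most $(2\eta+2\eta^2)+2\eta\le\delta$. The expectation of $|\mathbf d_j'\mathbf x|$ over the unresolved event is at most $\eta$, so it changes $E[(\mathbf d_j'\mathbf x)r_jI_j]$ by at most $(\eta+2\eta)+2\eta\le\delta$. If $\rho_j=0$, the second replacement is unnecessary and $E[ZR_jI_j^*]=0$. This proves (8).

In the same way, for every function $G$ of $T$ with values in $[0,1]$,

$$|E[GI_k]-E[GH_k]|\le\eta^2+2\eta\le3\eta.\tag{12}$$

**Part 3:** The event $\{I_j^*=1\}$ says that $\hat y$ is finite and that $(\hat y,\mathbf x_V,Z)$ lies in an intersection of two halfspaces. These events form a class of VC dimension $O(\dim V+2)$.

Apply (2) to a maximal $\eta$-separated subfamily. This divides the retained strips into at most $K_0(\delta)/2$ groups, within each of which

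$$E|H_j-H_k|\le E|I_j^*-I_k^*|\le2\eta.$$

Let $\mathcal J$ be the largest group. Then (12), with $G=1$ and with $G=H_j$, gives (7). ∎

### Proof of Theorem 3.2

Part 1 bounds the number of approximate FPCs. Part 2 transfers the bound to data. Part 3 treats exact fits.

**Part 1:** We show that there are $\delta>0$ and $N$ such that no distribution with standard Gaussian regressors, in any dimension, has $N$ strips satisfying

$$\begin{gathered}
P(S_j)\ge\alpha-\delta,\qquad\|E[\mathbf xr_jI_j]\|\le\delta,\qquad|E[(r_j^2-1/c)I_j]|\le\delta,\\
P(S_j\cap S_k)\le\tfrac s2\big(P(S_j)+P(S_k)\big)+\delta\qquad(j\ne k).
\end{gathered}\tag{13}$$

Suppose otherwise, and take $\delta\to0$ with $N\ge K_0(\delta)/\delta$. For the uniform statement, allow $c\ge c_0$ to vary with $\delta$.

Lemma 3.3 gives $|\mathcal J|\ge1/\delta$. Fix $j\in\mathcal J$ and drop this index. Let $A$ be the average of the $I_k$, $k\in\mathcal J$. By $E(A-H)^2\ge0$ and (7),

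$$EH^2-2\delta\le2E[AH]-EH^2\le EA^2\le\delta+\max_{k\ne l\in\mathcal J}P(S_k\cap S_l).\tag{14}$$

Together with (7), (8) and (13), this gives

$$EH\ge\alpha-2\delta,\quad EH^2\le sEH+5\delta,\quad|E[ZRI^*]|\le2\delta,\quad|E[(R^2-1/c)I^*]|\le2\delta.$$

Since $h\le2\varphi(0)/\rho$, the numbers $\rho$ are bounded. Pass to a subsequence along which $\rho$ and $1/c$ converge and $U$ converges in distribution on $[-\infty,\infty]$.

By (9) and (3),

$$(1-s)EH-5\delta\le E[H(1-H)]\le\sqrt{\pi/8}\,(\rho+2\delta).$$

This also holds for $\rho=0$, where $H\in\{0,1\}$. Hence the limit of $\rho$ is positive.

The functions $h$, $hb$ and $hv$ extend continuously to $(u,\rho)\in[-\infty,\infty]\times(0,\infty)$, with value zero at $u=\pm\infty$. The limit therefore satisfies (6), $Eh(U)\ge\alpha$ and $Eh(U)^2\le sEh(U)$. The limit of $1/c$ is positive because $v>0$. By Section 3.1, $\tau(c,\alpha)\le s$ for the limiting $c$, a contradiction.

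**Part 2:** Keep these $\delta$ and $N$, and assume by equivariance that the $\mathbf x_i$ are standard Gaussian. Let $q$ be a large integer, depending only on $\delta$ and $N$, and put $M_1=N^2(2q+1)^2+N(2q^2+1)$.

Two standard results are used (see Vershynin 2018, Chapters 8 and 4). Each holds with probability at least $1-2e^{-z}$, for $0<z\le n$ and $n\ge p$:

- Empirical and true probabilities differ by $O(\sqrt{(D+z)/n})$, uniformly over a class of VC dimension $D$.
- The matrix $n^{-1}\sum\mathbf x_i\mathbf x_i'$ differs from the identity by $O(\sqrt{(p+z)/n})$ in operator norm.

Hence, for large $C$ and $n\ge Cp$, the following event has probability at least $1-e^{-n/C}$. The last matrix has norm at most 2, and every intersection of at most $2M_1$ open or closed halfspaces has empirical probability within $3^{-M_1}q^{-2}$ of its Gaussian probability. This event does not involve $\mathbf y$.

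Suppose that it occurs and that some $\mathbf y$ has an $(\alpha,s)$-family of $N$ FPCs with $\sigma>0$. Choose a subspace of dimension $d=\min(N,p)$ containing their slopes. Let $\xi\in\mathbb R^d$ be the orthonormal coordinates of the projection of $\mathbf x$ onto it.

Define levels as in the preceding proof, with the present $q$. Divide $\mathbb R^d$ into cells according to the signs $(-,0,+)$ of all differences of levels and of the functions $\xi_l-i/q$, $l\le d$, $|i|\le q^2$. There are at most $3^{M_1}$ cells, each an intersection of at most $2M_1$ halfspaces. So a random data point $(\xi,y)$ can be coupled with a standard Gaussian $\tilde\xi$ that lies in the same cell, except with probability $q^{-2}$.

Let $\Omega$ be the event that the cells agree and $\tilde\xi\in[-q,q]^d$. Then $P(\Omega^c)\le(N+1)/q^2$. On $\Omega$, the levels have the same order, including ties, at $\xi$ and at $\tilde\xi$. Choose $\tilde y$ in the same position among the levels at $\tilde\xi$ as $y$ has at $\xi$. Outside $\Omega$ put $\tilde y=0$. On $\Omega$,

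$$\|\xi-\tilde\xi\|\le\sqrt N/q,\qquad\tilde I_j=I_j,\qquad|\tilde r_j-r_j|\,I_j\le1/q.$$

Also $E\|\xi\|^2\le2N$ and $E\|\tilde\xi\|^2\le N$. By the Cauchy–Schwarz inequality on $\Omega^c$, each quantity in (13) changes by $O(N/q)$ on passing from $(\xi,y)$ to $(\tilde\xi,\tilde y)$. The data satisfy (1) up to $(p+1)/(cn)\le2/C$. For large $q$, and then large $C$, the distribution of $(\tilde\xi,\tilde y)$ satisfies (13). This contradicts Part 1.

**Part 3:** By Parts 1 and 2, fewer than $N$ members have $\sigma>0$, both in (a) and in (b). The common points of two different FPCs with $\sigma=0$ satisfy a nontrivial affine equation in $\mathbf x$.

In (a), these points form a null set, so there are at most $1/\alpha$ such members. In (b), almost surely no affine hyperplane contains more than $p$ of the $\mathbf x_i$. Then $l=\lceil2/\alpha\rceil$ such members would cover at least $2n-l^2p/2$ points, which exceeds $n$ for large $C$. Take $K=N+l$. ∎

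### Proof of Proposition 4.1

The density of $|R|$ at $z\ge0$ is proportional to

$$e^{-z^2/(2\rho^2)}\cosh(uz/\rho^2).\tag{15}$$

For $u\ne0$, its logarithm is strictly concave as a function of $z^2$. By monotone likelihood ratios, $v$ increases with $|u|$, $v(0)$ increases with $\rho$, and $\mu$ increases with $u$. Also $b(0)<1$ and $v(0)<1/3$, and Mills' inequality gives $b(u)\ge(|u|-1)/\rho^2$.

**Part 1:** For (a) it suffices to show that, for all $u$ and $\rho$,

$$h\ge1-3v.\tag{16}$$

For $u\ne0$, compare $R$ with the centered Gaussian variable that has the same $h$. The densities of their absolute values cross in $(0,1)$ and in $(1,\infty)$. Their log-ratio is strictly concave in $z^2$. So the density of $|R|$ is the smaller one before the first crossing, and the larger one from there to 1. Thus the centered variable has the smaller $v$, and we may assume $u=0$.

Integration by parts gives

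$$1-3v=\rho^{-2}E\big[R^2-R^4\bigm||R|\le1\big]\le1/(4\rho^2).$$

For $a=1/\rho\le3/2$ we have $a^2/4\le2\Phi(a)-1=h$, by convexity and a check of the endpoints. For $a>3/2$ we have $v/\rho^2\ge E[Z^2\mid|Z|\le3/2]>1/3$, while $1-h\le\rho^2$ by Chebyshev's inequality. This proves (16).

**Part 2:** For (b), fix $\rho$ and choose $u>0$ with $b(u)=1$. The conditional density of $|R|$ on $[0,1]$ then equals 1 at $z=1$. It also equals 1 at an interior point, since it integrates to one. By strict concavity it is below 1 before that point and above 1 after it. Hence $v(u)>1/3$.

On the other hand, take the measure on $\{0,u'\}$ with $\int b\,d\nu=1$. As $u'\to\infty$, it has $\int v\,d\nu\to v(0)<1/3$. A suitable mixture with the point mass at $u$ is a 3-profile. Its mass is positive, and its overlap is at most $2\varphi(0)/\rho$. Letting $\rho\to\infty$ gives $\inf_\alpha\tau(3,\alpha)=0$.

Conversely, take $c$-profiles with $\omega\to0$. By (9), eventually $\rho\ge1$. Since $\int b\,d\nu=1$, at least half of $\nu$ lies in $|u|\le1+2\rho^2$. Thus $\omega\to0$ forces $\rho\to\infty$.

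By (15), the conditional density of $|R|$ on $[0,1]$ is at most $e^{1/(2\rho^2)}b(u)$. Its $\nu$-mixture is therefore a probability density bounded by $e^{1/(2\rho^2)}$, and tends to the uniform density in $L^1$. Its second moment is $1/c$, so $c=3$.

**Part 3:** For (c), note that $v(0)\le1/c$ forces $\rho^2=O(1/c)$. Fix $\gamma\in(0,1)$. For $|u|\le1-\gamma$ we have $1-h\le2\Phi(-\gamma/\rho)=o(1/c)$. For the other $u$ we have $v\ge v(1-\gamma)\to(1-\gamma)^2$. By Markov's inequality, uniformly over $c$-profiles,

$$c(1-\omega)\le(1-\gamma)^{-2}+o(1).$$

For the reverse bound, fix $z>0$ and take the measure on $\{0,1+z\rho\}$ with $\int b\,d\nu=1$. As $\rho\to0$, the second point has weight $w\sim\rho\,\Phi(-z)/\varphi(z)$. Moreover,

$$\int v\,d\nu\sim w,\qquad1-\omega\sim w\Phi(z),\qquad m\to1.$$

By continuity in $\rho$, every large $c$ is attained. Now let $\gamma\to0$ and $z\to\infty$.

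**Part 4:** For fixed $\rho$, the quantities $1/c$, $\omega$ and $1/m$ are linear in $\nu$. Mixing the first two rows of Table 1, or the last two, gives the upper bounds in (d).

Let $c\ge6.635$. At $\rho=5/12$ we have $v(0)>0.154>1/c$, so every $c$-profile has $\rho<5/12$. If $\rho\le0.23$, then (9) gives $1-\omega<0.145$. For $0.23\le\rho\le5/12$ we show

$$1-h(u)\le0.0164+0.88\,u\mu(u).\tag{17}$$

By (3) and (4), $\int u\mu\,d\nu=1/c$. So (17) gives $1-\omega\le0.1491$, as required. By symmetry, assume $u\ge0$.

*Proof of (17) for $u\ge1$:* Write $u=1+\rho z$. Then $1-h\le\Phi(z)+10^{-6}$ and $\mu(u)\ge\mu(1)\ge1-\rho E|Z|\ge1-0.8\rho$. The product $(1+\rho z)(1-0.8\rho)$ is concave in $\rho$. Evaluating it at the two endpoints shows that the right side of (17) is at least

$$\min\{0.603+0.244z,\ 0.734+0.165z\}.$$

The tangents to $\Phi$ at $1$ and at $1.4$ give $\Phi(z)\le0.600+0.242z$ and $\Phi(z)\le0.710+0.150z$ for $z\ge0$. This proves (17).

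*Proof of (17) for $0\le u\le1$:* Here $h$ decreases with $\rho$. So does $\mu$. Indeed, with $D=|u-R|$, symmetry gives

$$u-\mu=E\big[D\,1[D>1-u]\bigm||R|\le1\big],$$

and the conditional law of $D$ has a monotone likelihood ratio in $\rho$. It is therefore enough to treat $\rho=5/12$. Put

$$\psi(u)=-\frac{h'(u)}u=\frac{\varphi(a_1)-\varphi(a_2)}{\rho u}=\frac{2\varphi(1/\rho)}{\rho^3}\,e^{-u^2/(2\rho^2)}\,\frac{\sinh(u/\rho^2)}{u/\rho^2}.$$

The function $\varphi(a_1)/(\rho u)$ has critical points $u_\pm=1/2\pm\sqrt{11}/12$. On $[u_-,1]$ its maximum is at $u_+$ and is below $1.07$. On $[0,u_-]$ the last expression for $\psi$ is at most $0.62\sinh(1.29)/1.29<0.81$. Thus $\psi\le1.07$ on $[0,1]$.

Since $1-h(0)<0.0164$ and $h\ge0.499$, we obtain

$$1-h\le0.0164+0.535u^2,\qquad u\mu=u^2(1-\rho^2\psi/h)\ge0.627u^2.$$

As $0.88\cdot0.627>0.535$, (17) follows. ∎

### Proof of Theorem 5.1

**Part 1:** As before, at most $1/\alpha$ members have $\sigma=0$. Suppose that at least $K_0(\delta)^k/\delta$ have $\sigma>0$. Introduce the mixture label, and apply Lemma 3.3 successively to the $k$ conditional distributions, standardizing $\mathbf x$ in each. At least $1/\delta$ strips remain.

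Fix one of them, and define $R$, $I^*$ and $H$ separately on each component. The inequalities (7) and the first inequality in (8) survive averaging over the label. So (14) gives $EH^2\le sEH+4\delta$. On the other hand, (16) and (8) give

$$EH^2\ge E[(1-3R^2)I^*]\ge(1-3/c)EH-3\delta.$$

The first of these inequalities is trivial on components with $\rho=0$. Hence $(1-3/c-s)(\alpha-\delta)\le7\delta$, contrary to the choice of $\delta$.

**Part 2:** By Proposition 4.1(b) and (c), take a $c_1$-profile with $c_1$ large, and a 3-profile with small overlap $\omega_2$. Let them have positive masses $m_1,m_2$, parameters $\rho_1,\rho_2$, and symmetric variables $U_1,U_2$ as in the proof of Theorem 3.1.

With probability $w_i$, let $\mathbf x$ be Gaussian with mean zero and covariance $\rho_i^2\mathbf I_p$, and let $y=U_i$ independently. Consider the strips with $r_j=y+\mathbf d_j'\mathbf x$, for the vectors $\mathbf d_j$ used there. Both components satisfy the first two equations of (1). Choose the weights so that $\theta=w_2m_2/(w_1m_1+w_2m_2)$ solves

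$$(1-\theta)/c_1+\theta/3=1/c.$$

Then the third equation holds as well. The strips have mass $\alpha=w_1m_1+w_2m_2$, which does not depend on $p$. Their similarities are at most $1-\theta+\theta(\omega_2+\epsilon)$. This tends to $1-3/c$ as $c_1\to\infty$ and $\omega_2,\epsilon\to0$. ∎

### Proof of Proposition 5.2

At most $1/\alpha$ members have $\sigma=0$. Widen the other strips by the factor $1+\lambda$, which changes them only by null sets. The new residuals satisfy $E[\mathbf xrI]=0$ and $E[f(r)I]=0$, where $f(r)=\max\{|r|-1/(1+\lambda),0\}$.

Repeat Part 1 of the proof of Theorem 3.2 with this $f$ in place of $r^2-1/c$. Unboundedly large families would give a limit with $\rho>0$, $Eh(U)\ge\alpha$ and $E[f(R)I^*]=0$. This is impossible, because $R$ has a positive density on $[-1,1]$ whenever $U$ is finite. ∎

## References

CLARKSON, K. L., and SHOR, P. W. (1989), "Applications of Random Sampling in Computational Geometry, II", *Discrete and Computational Geometry, 4*, 387-421.

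DIAKONIKOLAS, I., KANE, D. M., KONTONIS, V., TZAMOS, C., and ZARIFIS, N. (2021a), "Agnostic Proper Learning of Halfspaces under Gaussian Marginals", arXiv:2102.05629.

DIAKONIKOLAS, I., KANE, D. M., PENSIA, A., PITTAS, T., and STEWART, A. (2021b), "Statistical Query Lower Bounds for List-Decodable Linear Regression", arXiv:2106.09689.

HAUSSLER, D. (1995), "Sphere Packing Numbers for Subsets of the Boolean n-Cube with Bounded Vapnik-Chervonenkis Dimension", *Journal of Combinatorial Theory A, 69*, 217-232.

HENNIG, C. (2000), "Identifiability of Models for Clusterwise Linear Regression", *Journal of Classification, 17*, 273-296.

HENNIG, C. (2002), "Fixed Point Clusters for Linear Regression: Computation and Comparison", *Journal of Classification, 19*, 249-276.

HENNIG, C. (2003), "Clusters, Outliers, and Regression: Fixed Point Clusters", *Journal of Multivariate Analysis, 86*, 183-212.

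KARMALKAR, S., KLIVANS, A. R., and KOTHARI, P. K. (2019), "List-Decodable Linear Regression", arXiv:1905.05679.

MEI, S., BAI, Y., and MONTANARI, A. (2018), "The Landscape of Empirical Risk for Nonconvex Losses", *Annals of Statistics, 46*, 2747-2774.

MONTANARI, A., and SAEED, B. (2026), "Topological Trivialization in Non-Convex Empirical Risk Minimization", arXiv:2602.14969.

MORGENTHALER, S. (1990), "Fitting Redescending M-Estimators in Regression", in *Robust Regression*, New York: Dekker, 105-128.

RAGHAVENDRA, P., and TAN, N. (2012), "Approximating CSPs with Global Cardinality Constraints Using SDP Hierarchies", *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

RAGHAVENDRA, P., and YAU, M. (2020), "List Decodable Learning via Sum of Squares", *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*.

VERSHYNIN, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.
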